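# A Sharp Approximation Threshold for Reinforcement Learning with Memory Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory traces summarize a history of observations by an exponential moving average, and in some partially observable environments they are far cheaper than windows. We determine how accurate they can be while remaining cheap. The answer depends on an angle $\theta$ that measures how far the hidden Markov chain is from being reversible. A single trace comes within a factor $2/(1-\sin\theta)$ of the optimal return error, up to a term that vanishes as the horizon grows. The metric entropy needed for this depends neither on the horizon nor on the number of states. Our main result is that this factor cannot be improved. For every $\theta$ and every smaller factor, we construct environments of fixed size in which the metric entropy must be exponential in the horizon. The lower bound covers every forgetting factor, any number of parallel traces, and every other memory that is linear in the one-hot observations. The same constant is also the exact worst-case price of not observing the state.

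## 1. Introduction

An agent that cannot see the state of its environment has to compress its history, and a coarser compression trades accuracy for ease of learning. Eberhard, Muehlebach and Vernade (2025) study this trade-off for the *memory trace*

$$z_t=\lambda z_{t-1}+(1-\lambda)y_t, \tag{1}$$

where $y_t$ is a one-hot observation. They measure the cost of a memory by the metric entropy of the Lipschitz value estimates built on it. With $\lambda<\frac12$, traces can reproduce any window, but at the same exponential cost. With $\lambda$ near one, they solve the T-maze at polynomial cost. The authors ask which properties of the transition and emission probabilities decide whether traces succeed.

We answer a worst-case version of this question. Let $k=1/(1-\gamma)$ be the horizon, and let $\mathcal R^\star$ be the smallest return error of any function of the history. We ask for the metric entropy needed to reach a return error of $C\mathcal R^\star+o(1)$ as $k\to\infty$. To each transition matrix we attach an angle, which is zero exactly for reversible chains, and we set

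$$C_\theta\doteq\frac{2}{1-\sin\theta}.$$

Over environments of angle at most $\theta$, with an observation space that does not grow with $k$, the worst-case cost is as follows.

| Target factor | Windows | Memory traces |
|---|---|---|
| $C\ge C_\theta$ | $e^{\Omega(k)}$ (Theorem 5.2) | $O(1)$ (Theorem 5.1) |
| $C<C_\theta$ | $e^{\Omega(k)}$ | $e^{\Omega(k)}$ (Theorem 5.3) |

The upper bound uses $\lambda=\gamma$ and a linear readout. The lower bound says that, in the worst case, this simple choice is already the best available at subexponential cost. Tuning $\lambda$, adding traces and using a nonlinear readout do not lower the factor.

The hard environments have two parts. The first is a slow chain whose rewards reveal as little about its value as its angle permits. The second is a stream of signs that encodes the value in a weak correlation between neighbors. The history determines this correlation accurately, but a linear memory can recover it only by keeping $\Omega(k)$ bits.

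## 2. Related work

Guarantees for windows are known under decodability (Efroni et al., 2022) and observability (Golowich et al., 2023). Sharan et al. (2018) bound the average next-step prediction loss of windows in any finite hidden Markov model, and Park and Tu (2026) treat continuous states and multi-step targets. For traces, the closest work after Eberhard et al. (2025) is by Zhao et al. (2026). They construct linear recurrent memories that are exact for deterministic transitions and, under an observability assumption, decode the state at the optimal rate for nearly deterministic ones. Our upper bound makes no assumption on the emissions and is matched, including its constant, by an exponential lower bound.

We use several classical ideas:

- For reversible chains, the factor $C_0=2$ comes from predicting a variable by a conditionally independent copy of itself, as in nearest-neighbor estimation (Cover, 1968).
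- The angle is a discrete-time form of the sector condition (see Komorowski et al., 2012). The corresponding class of contractions is due to Arlinskii (1987). Bounding such asymmetry through cycles is also standard (see, e.g., Ohga et al., 2023).
- Our slow chain approximates a correlated-noise version of the model in which Muth (1960) showed exponential smoothing to be optimal.
- The stream of signs is motivated by the Gap-Hamming problem (Indyk and Woodruff, 2003) and by inference about correlations under communication constraints (Ahlswede and Csiszár, 1986; Hadar et al., 2019). We prove the version that we need.

## 3. Preliminaries

**Environments.** An environment $\mathcal E$ consists of a stationary finite hidden Markov model $(x_t,y_t)_{t\in\mathbb Z}$, a reward function $r:\mathcal Y\to[0,1]$ and a discount factor $\gamma=1-1/k$. Observations are one-hot, so $r$ is also a vector. The transition matrix is $P$, and its stationary law $\mu$ has full support. For functions of the state, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and $\Pi_0$ is the projection onto constants.

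**Return errors.** We normalize the return to lie in $[0,1]$:

$$G\doteq(1-\gamma)\sum_{t\ge0}\gamma^t r(y_{t+1}).$$

An estimate $f$ based on the history $h=(y_0,y_{-1},\dots)$ has return error $\mathcal R(f)\doteq\frac12\mathbb E(f(h)-G)^2$. For a class $\mathcal F$, we let $\mathcal R(\mathcal F)$ be the infimum over $\mathcal F$. The infimum over all measurable $f$ is $\mathcal R^\star$.

An agent that saw the state could use $V(x)\doteq\mathbb E[G\mid x_0=x]$, whose error we denote by $\mathcal R^{\rm st}$. Since $h$ and $G$ are independent given $x_0$,

$$2\mathcal R(f)=2\mathcal R^{\rm st}+\mathbb E\big(f(h)-V(x_0)\big)^2. \tag{2}$$

In particular $\mathcal R^{\rm st}\le\mathcal R^\star$. We write $\operatorname{mmse}(X\mid Y)\doteq\mathbb E\operatorname{Var}(X\mid Y)$ and use $[\cdot]$ for indicators.

**Linear memories.** A *linear memory* is a map

$$z(h)=\sum_{j\ge0}\psi_j(y_{-j}),$$

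where the $\psi_j$ map $\mathcal Y$ into a Euclidean space of any dimension and $\sum_j\max_y\|\psi_j(y)\|<\infty$. Examples are the trace (1), parallel traces, stacked windows, and stable time-invariant linear recurrent networks with any encoder of the current observation.

The class $\mathcal F_{z,L}$ consists of all $f\circ z$ with $f$ an $L$-Lipschitz function into $[0,1]$. By Lipschitz extension and clipping, we may take $f$ to be defined on the whole space. For the trace (1) we write $\mathcal F_{\lambda,L}$. The class $\mathcal F_m$ of all $[0,1]$-valued functions of the last $m$ observations is $\mathcal F_{z,1}$ for the stacked window.

**Metric entropy.** $H_\epsilon(\mathcal F)$ is the logarithm of the $\epsilon$-covering number of $\mathcal F$ in the sup-norm. Eberhard et al. (2025, Lemmas 5.3 and 5.4) show that

$$H_\epsilon(\mathcal F_m)=|\mathcal Y|^m\log\Big\lceil\frac1{2\epsilon}\Big\rceil,\qquad H_\epsilon(\mathcal F_{\lambda,L})\le\Big\lceil\frac{2L\sqrt{|\mathcal Y|-1}}{\epsilon}\Big\rceil^{|\mathcal Y|-1}\log\Big\lceil\frac1\epsilon\Big\rceil. \tag{3}$$

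## 4. The angle of an environment

Let $\theta\in[0,\pi/2)$. A real bilinear form $\mathcal B$ has *angle at most $\theta$* if, for all $f$ and $g$,

$$\mathcal B(f,f)\ge0\quad\text{and}\quad\mathcal B(f,g)-\mathcal B(g,f)\le\tan\theta\,\big(\mathcal B(f,f)+\mathcal B(g,g)\big). \tag{4}$$

Equivalently, the numerical range of its complexification lies in the sector $|\arg\zeta|\le\theta$. Sums of forms satisfying (4) again satisfy it, and symmetric nonnegative forms satisfy it for every $\theta$. An operator $A$ is *$\theta$-sectorial* if the form $\langle Af,g\rangle$ satisfies (4).

The *angle of an environment* is that of the form

$$\mathcal B(f,g)\doteq\langle f-Pf,\;g+Pg\rangle .$$

For this form,

$$\mathcal B(f,f)=\operatorname{mmse}(f(x_1)\mid x_0),\qquad \mathcal B(f,g)-\mathcal B(g,f)=2\,\mathbb E[f(x_0)g(x_1)-g(x_0)f(x_1)].$$

The angle therefore compares the time asymmetry of a transition with its randomness. It does not involve the emissions, and it is zero exactly when $P$ is reversible. It can be bounded directly from the transition probabilities.

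**Lemma 4.1 (Cycles).**

*(a) If $I-P$ is $\theta'$-sectorial and $P(x,x)\ge p>0$ for all $x$, then the environment has angle at most $\arctan(p^{-1}\tan\theta')$.*

*(b) Let $\ell\ge2$. If the stationary flow $\mu(x)P(x,x')$ is a nonnegative combination of directed cycles of length at most $\ell$, then $I-P$ is $(\frac\pi2-\frac\pi\ell)$-sectorial.*

*Proof.* See Appendix A. ∎

Every stationary flow decomposes into simple cycles, so $\ell$ can always be taken to be the number of states. Under both hypotheses, $C_\theta\le4(1+\tan^2\theta)\le4+4\ell^2/(\pi p)^2$.

The constant $C_\theta$ originates in the following inequality.

**Lemma 4.2 (Reflection).** *If $\mathcal B$ has angle at most $\theta$ and $\mathcal B(f,g)\ge0$, then*

$$\mathcal B(f,f)+2\mathcal B(f,g)+\mathcal B(g,g)\le\frac{\mathcal B(f+g,f+g)}{1-\sin\theta}.$$

*Proof.* Let $Q$ be the left side, $s=\sin\theta$ and $d=\mathcal B(f,g)-\mathcal B(g,f)$. Apply (4) to the pair $(f+sg,\;g\cos\theta)$ and multiply by $\cos\theta$:

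$$(1-s^2)\,d\le s\big(\mathcal B(f,f)+\mathcal B(g,g)+2s\mathcal B(f,g)-sd\big).$$

Since $\mathcal B(f,g)\ge0$, this gives $d\le sQ$. Hence $\mathcal B(f+g,f+g)=Q-d\ge(1-s)Q$. ∎

## 5. Complexity of approximate on-policy evaluation

### 5.1 Coarse approximation: $C\ge C_\theta$

With $\lambda=\gamma$, the quantity $r^\top z_{-1}$ is the return of the time-reversed trajectory. We use it to predict the actual return.

**Theorem 5.1 (One trace).** *Let $\mathcal E$ have angle at most $\theta$, and let $\lambda=\gamma$. Then*

$$\mathcal R(r^\top z_{-1})\le C_\theta\,\mathcal R^{\rm st}\qquad\text{and}\qquad\mathcal R(r^\top z_0)\le C_\theta\,\mathcal R^{\rm st}+\frac1{2k^2}.$$

*Consequently, for $L=\sqrt{|\mathcal Y|}$, we have $\mathcal R(\mathcal F_{\gamma,L})\le C_\theta\mathcal R^\star+1/(2k^2)$, and $H_\epsilon(\mathcal F_{\gamma,L})$ is bounded in terms of $\epsilon$ and $|\mathcal Y|$ alone.*

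*Proof.* Let $\rho(x)=\mathbb E[r(y_0)\mid x_0=x]$ and $\sigma^2=\operatorname{mmse}(r(y_0)\mid x_0)$, so that

$$\mathbb E[r(y_t)r(y_{t+j})]=\sigma^2[j=0]+\langle\rho,P^{|j|}\rho\rangle .$$

Put $\bar G=r^\top z_{-1}$, $W=(I-\gamma P)^{-1}\rho$, $\phi=(I-\gamma P)^{-1}W$ and $q=\frac{1-\gamma}{1+\gamma}$. Summing geometric series gives $V=(1-\gamma)PW$ and

$$\mathbb EG^2=\mathbb E\bar G^2=q\big(\sigma^2+\langle\rho,W+\gamma PW\rangle\big),\qquad \mathbb E[G\bar G]=q(1-\gamma^2)\langle\rho,P^2\phi\rangle .$$

The term $\langle\rho,W+\gamma PW\rangle$ equals both $\|W\|^2-\gamma^2\|PW\|^2$ and $\langle\rho,\phi-\gamma^2P^2\phi\rangle$. With $u=\phi-P^2\phi$, we obtain

$$2\mathcal R^{\rm st}=q\big(\sigma^2+\mathcal B(W,W)\big),\qquad\mathcal R(\bar G)=q\big(\sigma^2+\langle\rho,u\rangle\big). \tag{5}$$

Now use the identity $I-\gamma P=\frac{1-\gamma}2(I+P)+\frac{1+\gamma}2(I-P)$. Applied to $\phi$, it gives $W=f+g$ with

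$$f=\tfrac{1-\gamma}2(I+P)\phi,\qquad g=\tfrac{1+\gamma}2(I-P)\phi .$$

We have $(I-P)f=\frac{1-\gamma}2u$ and $(I+P)g=\frac{1+\gamma}2u$, so $\mathcal B(f,g)\ge0$. Applied to $W$, the identity gives

$$\langle\rho,u\rangle=\mathcal B(f,W)+\mathcal B(W,g)=\mathcal B(f,f)+2\mathcal B(f,g)+\mathcal B(g,g).$$

The first inequality follows from Lemma 4.2 and (5).

For the second, write

$$G-r^\top z_0=\tfrac{1+\gamma}2(G-\bar G)+(1-\gamma)\Big(\tfrac{G+\bar G}2-r(y_0)\Big).$$

The two terms are orthogonal, because $\mathbb EG^2=\mathbb E\bar G^2$ and $\mathbb E[Gr(y_0)]=\mathbb E[\bar Gr(y_0)]$. The second term is at most $1/k$ in absolute value. Finally, $z\mapsto r^\top z$ is $\sqrt{|\mathcal Y|}$-Lipschitz and maps traces into $[0,1]$, so the last claim follows from (3). ∎

Our examples are *slow environments*. In these, $P=I-A/k$ for a fixed matrix $A$, and the reward is a fixed function $\rho$ of the state. Then $W=k(I+\gamma A)^{-1}\rho$ and $\sigma=0$, so (5) shows that, as $k\to\infty$,

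$$V\to U\doteq(I+A)^{-1}\rho,\qquad2\mathcal R^{\rm st}\to D\doteq\langle AU,U\rangle=\langle\rho-U,U\rangle. \tag{6}$$

The matrix $(I+A)^{-1}$ is stochastic, so $U$ takes values in $[0,1]$.

A first example shows that windows have no guarantee like Theorem 5.1, for any factor.

**Theorem 5.2 (Windows).** *For every $\delta>0$ there are reversible environments $(\mathcal E_k)$ with four states and two observations such that, for large $k$, $\mathcal R(\mathcal F_{\gamma,\sqrt2})\le\delta$. In these environments, $\mathcal R(\mathcal F_m)<1/100$ requires $H_\epsilon(\mathcal F_m)=e^{\Omega(k)}$ for every fixed $\epsilon<\frac12$.*

*Proof.* The state is $(u,y)\in\{0,1\}^2$. Under $\mu$, the bit $u$ is uniform and $y=u$ with probability $\frac34$. The agent observes $y$, which is also the reward. Let $\Pi$ be conditional expectation given $u$, and take the self-adjoint matrix $A=\nu(I-\Pi)+\nu^{-1}(I-\Pi_0)$. Each step of $I-A/k$ resamples $y$, resamples the whole state, or is idle.

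As $\nu\to\infty$, we have $U\to\Pi\rho=\frac14+\frac u2$, so $D\to0$ and $\operatorname{mmse}(U\mid y)\to\frac3{64}$. Fix $\nu\ge1$ with $D<\delta$ and $\operatorname{mmse}(U\mid y)>\frac1{25}$. The claim for traces follows from Theorem 5.1 and (6).

If $m\le k/(4\nu)$, then the last $m$ steps are all idle with probability at least $\frac12$. Given this event, $x_0\sim\mu$ and the window is a function of $y_0$. By (2), $2\mathcal R(\mathcal F_m)\ge\frac1{50}$ for large $k$. The claim for windows follows from (3). ∎

### 5.2 Fine approximation: $C<C_\theta$

We now state the main result.

**Theorem 5.3 (Exponential barrier).** *Let $\theta\in[0,\pi/2)$ and $1\le C<C_\theta$. There are constants $\epsilon,c>0$ and environments $(\mathcal E_k)$ of horizon $k$ and angle at most $\theta$, all with the same states, emissions and rewards, such that the following holds for all large $k$. If a linear memory $z$ and a constant $L>0$ satisfy*

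$$\mathcal R(\mathcal F_{z,L})\le C\,\mathcal R^\star+\epsilon$$

*in $\mathcal E_k$, then:*

*(a) Every union of at most $e^{ck}$ closed balls of radius $3\epsilon/L$ misses $z(h)$ with probability greater than $\epsilon$.*

*(b) $H_\epsilon(\mathcal F_{z,L})\ge e^{ck}\log2$.*

*(c) The Rademacher complexity of $\mathcal F_{z,L}$ on $n\le e^{ck}$ independent histories is at least $\frac32\epsilon^2$.*

Parts (a) and (c) show that the cost comes from histories that actually occur, and not merely from the use of the sup-norm.

The proof rests on two lemmas. The first provides a slow chain whose value is hard to infer from its rewards.

**Lemma 5.4 (Slow chain).** *Let $\theta\in[0,\pi/2)$ and $1\le C<C_\theta$. There are a positive stochastic matrix $K$ on a finite set $\mathcal S$, a rate $\nu>0$, a function $\rho:\mathcal S\to[0,1]$ and an even integer $T>0$ with the following properties. The matrix $A=\nu(I-K)$ is $\theta$-sectorial with respect to the stationary law of $K$, and $D>0$ in (6). For every integer $k>\nu$, the stationary chain $(s_t)$ with transition matrix $I-A/k$ satisfies*

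$$\operatorname{mmse}\big(U(s_0)\;\big|\;(s_t)_{t\le-Tk},\ (\rho(s_t))_{t\le0}\big)\ge(C-1)D. \tag{7}$$

*Proof.* See Appendix A. ∎

The second says that a short summary of the odd terms of a sequence hides weak correlations between neighbors, even from someone who knows all the even terms.

**Lemma 5.5 (Hidden correlations).** *Let $N$ be even and fix $b_0\in\{\pm1\}$. Under $\mathbb P$, let $b_1,\dots,b_N$ be signs whose products $b_{t-1}b_t$ are independent with means $a_t$, where $|a_t|\le a<1$. Under $\mathbb P_0$, let the signs be independent and uniform. Let $J$ be a function of $(b_1,b_3,\dots,b_{N-1})$ with at most $\Lambda$ values. Then the laws of $Y=(J,b_2,b_4,\dots,b_N)$ satisfy*

$$\mathrm{KL}(\mathbb P^Y\,\|\,\mathbb P_0^Y)\le a^2\big(1+9Na^2+8\log\Lambda\big).$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 5.3.* Choose $\theta'$ and $C'$ with $C<C'<C_{\theta'}$, where $\theta'<\theta$ if $\theta>0$ and $\theta'=0$ otherwise. Apply Lemma 5.4 to $(\theta',C')$, and put $\eta=(C'-C)D/4$. Choose $M\ge1$, and then $c>0$ and $\epsilon\in(0,\frac13]$, such that

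$$\frac{C(1+\nu)}M\le\eta,\qquad2M\sqrt c\le\eta,\qquad12\epsilon+\sqrt\epsilon\,e^{TM^2}\le\eta. \tag{8}$$

All $o(1)$ terms below are for $k\to\infty$ and are uniform in the memory and the readout.

*The environment.* The state is $(s_t,b_t)\in\mathcal S\times\{\pm1\}$, where $(s_t)$ is the chain of Lemma 5.4. Given the path of $s$, the sign $b_0$ is uniform and independent of the products $b_{t-1}b_t$, which are independent with means

$$a_t=\frac M{\sqrt k}\,U(s_t)\,[s_t=s_{t-1}].$$

This defines a stationary Markov chain. The observation is the one-hot encoding of $(\rho(s_t),b_t)$, and its reward is $\rho(s_t)$. The signs do not influence $s$, so (6) applies.

Functions of the form $f(s)$ and functions of the form $b\,f(s)$ make up two orthogonal subspaces, both invariant under the transition matrix. On the second, the transition matrix is diagonal, so $\mathcal B$ is symmetric there. On the first it is $I-A/k$, and Lemma 4.1(a) applies with $p=1-\nu/k$. Hence the angle is at most $\theta$ for large $k$.

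*The history reveals the value.* For probability weights $(w_j)_{j\ge0}$, let

$$\hat U=\frac{\sqrt k}M\sum_{j\ge0}w_j\,b_{-j-1}b_{-j}.$$

Given the path of $s$, the variance of $\hat U$ is at most $kM^{-2}\sum_jw_j^2$. The number $\sqrt k\,a_{-j}/M$ lies in $[0,1]$. It equals $U(s_0)$ unless $s$ changes in the last $j+1$ steps, which has probability at most $(j+1)\nu/k$. By Jensen's inequality,

$$\mathbb E\big(\hat U-U(s_0)\big)^2\le\frac k{M^2}\sum_jw_j^2+\frac\nu k\sum_j(j+1)w_j. \tag{9}$$

For $w_j=\frac Mk(1-\frac Mk)^j$, the right side is at most $(1+\nu)/M$. Thus (2), (6) and (8) give

$$2C\mathcal R^\star\le CD+\eta+o(1). \tag{10}$$

*A concentrated memory yields a short summary.* Suppose that (a) fails, so that at most $e^{ck}$ balls of radius $3\epsilon/L$ contain $z(h)$ with probability at least $1-\epsilon$. Let $N=Tk$ and $a=M/\sqrt k$. Let $\mathbb P$ be the true law, and let $\mathbb P_0$ be the law obtained by replacing the signs at times in $(-N,0]$ with independent uniform signs.

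Let $F$ be the event that $z(h)$ misses the balls. We have $d\mathbb P/d\mathbb P_0=\prod_{-N<t\le0}(1+a_tb_{t-1}b_t)$. When $a^2\le\frac12$, the Cauchy–Schwarz inequality gives

$$\mathbb P_0(F)^2\le\mathbb P(F)\;\mathbb E_0\frac{d\mathbb P_0}{d\mathbb P}\le\epsilon\,(1-a^2)^{-N}\le\epsilon\,e^{2TM^2}. \tag{11}$$

Under either law, draw fresh uniform signs for the even times in $(-N,0]$, and substitute them into $h$ to obtain $\tilde h$. Let $J$ be the center of the first ball containing $z(\tilde h)$, with $J=\bot$ if there is none. Under $\mathbb P_0$, the histories $h$ and $\tilde h$ have the same law, so $\mathbb P_0(J=\bot)=\mathbb P_0(F)$.

Let $\mathcal I$ consist of the path of $s$, the signs $(b_t)_{t\le-N}$ and the fresh signs. It has the same law under $\mathbb P$ and $\mathbb P_0$. Given $\mathcal I$, the summary $J$ depends only on the odd-time signs in $(-N,0]$. Because $z$ is a linear memory, the difference $z(h)-z(\tilde h)$ depends only on the even-time signs. This is the only place where linearity is used.

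*The signs do not help.* Let $f$ be any $L$-Lipschitz function into $[0,1]$, and define

$$X=\big(f(z(h))-U(s_0)\big)^2,\qquad\hat X=[J\ne\bot]\,\Big(f\big(J+z(h)-z(\tilde h)\big)-U(s_0)\Big)^2 .$$

Both variables lie in $[0,1]$. When $J\ne\bot$, the two arguments of $f$ are within $3\epsilon/L$ of each other, so $|X-\hat X|\le6\epsilon$.

Given $\mathcal I$, the variable $\hat X$ is a function of $J$ and the even-time signs. Lemma 5.5, with $\Lambda\le e^{ck}+1$, bounds the corresponding divergence by $8M^2c+o(1)$. By Pinsker's inequality,

$$|\mathbb E\hat X-\mathbb E_0\hat X|\le2M\sqrt c+o(1).$$

Combining these facts with (8) and (11),

$$\mathbb EX\ge\mathbb E_0X-12\epsilon-\mathbb P_0(F)-2M\sqrt c-o(1)\ge\mathbb E_0X-2\eta-o(1).$$

Under $\mathbb P_0$, the history consists of the rewards, independent noise, and the signs $(b_t)_{t\le-N}$. The conditional law of those signs given the path of $s$ depends only on $(s_t)_{t\le-N}$. Hence (7) gives $\mathbb E_0X\ge(C'-1)D$. By (2), (6) and (10),

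$$2\mathcal R(\mathcal F_{z,L})\ge C'D-2\eta-o(1)=CD+2\eta-o(1)\ge2C\mathcal R^\star+\eta-o(1).$$

Since $\eta\ge12\epsilon$, this contradicts the hypothesis for large $k$. This proves (a).

*Entropy and Rademacher complexity.* For a finite set $S$ of points, let

$$f_S(\zeta)=\max_{p\in S}\,(3\epsilon-L\|\zeta-p\|)_+,\qquad f_\emptyset=0 .$$

Each $f_S\circ z$ belongs to $\mathcal F_{z,L}$. By (a), we can greedily choose more than $e^{ck}$ points in the range of $z$ at mutual distances greater than $3\epsilon/L$. Distinct subsets $S$ of these points give functions at sup-distance at least $3\epsilon$, so no $\epsilon$-ball contains two of them. This proves (b).

For (c), take independent histories $h_1,\dots,h_n$ and independent uniform signs $\xi_1,\dots,\xi_n$. By (a), each $z(h_i)$ is farther than $3\epsilon/L$ from all the others with probability greater than $\epsilon$. Let $S$ consist of these isolated points for which $\xi_i=1$. Then $f_S$ vanishes at every other sample point, and

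$$\mathbb E\,\frac1n\sum_i\xi_if_S(z(h_i))\ge\frac\epsilon2\cdot3\epsilon.\qquad∎$$

For $C>1$, the order $k$ of the exponent is exact in these environments, provided $M$ is also chosen to satisfy $(1+\nu)/M<(C-1)D$. Indeed, uniform weights on $\lceil k/M\rceil$ lags also make (9) at most $(1+\nu)/M$ for large $k$. A window of length $O(k)$ therefore attains the factor $C$, at metric entropy $e^{O(k)}$.

Removing the signs from the construction gives a statement about arbitrary memories, including the exact belief state.

**Corollary 5.6 (Price of partial observability).** *Over all environments of angle at most $\theta$ with $\mathcal R^{\rm st}>0$,*

$$\sup\frac{\mathcal R^\star}{\mathcal R^{\rm st}}=\frac2{1-\sin\theta}.$$

*Proof.* The first inequality of Theorem 5.1 gives the upper bound. For $1\le C<C_\theta$, take $\theta'$, $C'$ and the chain $(s_t)$ from the preceding proof, and let the agent observe only $\rho(s_t)$. The angle is at most $\theta$ for large $k$. By (2), (6) and (7), $\mathcal R^\star/\mathcal R^{\rm st}\ge C'-o(1)$. ∎

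## 6. Discussion & conclusion

The worst-case cost of memory traces changes abruptly at the factor $2/(1-\sin\theta)$. At this factor, one trace with $\lambda=\gamma$ has bounded metric entropy, while windows need exponentially large entropy. At any smaller factor, every linear memory needs exponentially large entropy too, already in environments of fixed size. Since $C_\theta\to\infty$ as $\theta\to\pi/2$, no constant factor is available at subexponential cost without some assumption on the environment.

These results concern stationary on-policy evaluation, and they are worst-case statements over environments of a given angle. The number of states and the constants in Theorem 5.3 depend on $C$ and $\theta$. The theorem bounds the complexity of the Lipschitz class, and it does not exclude a learner that exploits further structure in the readout.

The hard environments also point to a remedy. With geometric weights, the clipped estimate $\hat U$ is an $O(\sqrt k)$-Lipschitz function of a trace of consecutive *pairs* $(y_t,y_{t-1})$, and that class has polynomial metric entropy. The barrier in these examples thus comes from adding up observations one at a time. We do not know whether the same threshold holds for traces of blocks of any fixed length.

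## References

Ahlswede, R. and Csiszár, I. Hypothesis testing with communication constraints. *IEEE Transactions on Information Theory*, 32(4), 1986.

Arlinskii, Yu. M. A class of contractions in Hilbert space. *Ukrainian Mathematical Journal*, 39, 1987.

Cover, T. M. Estimation by the nearest neighbor rule. *IEEE Transactions on Information Theory*, 14(1), 1968.

Eberhard, O., Muehlebach, M., and Vernade, C. Partially observable reinforcement learning with memory traces. *ICML*, 2025. arXiv:2503.15200.

Efroni, Y., Jin, C., Krishnamurthy, A., and Miryoosefi, S. Provable reinforcement learning with a short-term memory. *ICML*, 2022.

Golowich, N., Moitra, A., and Rohatgi, D. Planning and learning in partially observable systems via filter stability. *STOC*, 2023.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. Communication complexity of estimating correlations. *STOC*, 2019.

Indyk, P. and Woodruff, D. Tight lower bounds for the distinct elements problem. *FOCS*, 2003.

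Komorowski, T., Landim, C., and Olla, S. *Fluctuations in Markov Processes*. Springer, 2012.

Muth, J. F. Optimal properties of exponentially weighted forecasts. *Journal of the American Statistical Association*, 55, 1960.

Ohga, N., Ito, S., and Kolchinsky, A. Thermodynamic bound on the asymmetry of cross-correlations. *Physical Review Letters*, 131, 2023.

Park, S. and Tu, S. Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956, 2026.

Sharan, V., Kakade, S., Liang, P., and Valiant, G. Prediction with a short memory. *STOC*, 2018.

Zhao, Y., Eberhard, O., Khammassi, M., Sayed, A. H., and Muehlebach, M. Why linear recurrent memory works in partially observable reinforcement learning. *ICML*, 2026. arXiv:2605.31261.

## A. Proofs

### Lemma 4.1 (Cycles)

(a) Let $A=I-P$, so that $\mathcal B(f,g)=2\langle Af,g\rangle-\langle Af,Ag\rangle$. The matrix $P-pI$ is $1-p$ times a stochastic matrix that preserves $\mu$. Thus $\|(1-p)f-Af\|\le(1-p)\|f\|$, which rearranges to $\|Af\|^2\le2(1-p)\langle Af,f\rangle$. It follows that $\mathcal B(f,f)\ge2p\langle Af,f\rangle$. Since

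$$\mathcal B(f,g)-\mathcal B(g,f)=2\big(\langle Af,g\rangle-\langle Ag,f\rangle\big),$$

inequality (4) for $A$ gives the claim.

(b) We have $\langle f-Pf,g\rangle=\sum_{x,x'}\mu(x)P(x,x')(f(x)-f(x'))g(x)$. This form is linear in the flow, so it suffices to treat one cycle of length $\ell'\le\ell$. There it is the form of the identity minus a cyclic shift. That matrix is normal, so its numerical range is the convex hull of its eigenvalues $1-e^{2\pi ij/\ell'}$. These lie in the sector $|\arg\zeta|\le\frac\pi2-\frac\pi\ell$. ∎

### Lemma 5.4 (Slow chain)

We construct a Gaussian example in continuous time and then make it finite.

*Step 1: a Gaussian example.* Let $\tau=\tan\theta$, $\kappa=\sqrt{1+\tau^2}$ and $\eta>0$, and set

$$B=\begin{pmatrix}\eta&\tau\\-\tau&1/\eta\end{pmatrix},\qquad S=\begin{pmatrix}\eta&0\\0&1/\eta\end{pmatrix}.$$

Let $(X_t)_{t\in\mathbb R}$ be the stationary solution of $dX=-BX\,dt+\sqrt{2S}\,d\mathsf W$, where $\mathsf W$ is a Brownian motion. Since $B+B^\top=2S$, the stationary law $\mu$ is standard Gaussian.

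Write $-\mathcal L$ for the generator on $L^2(\mu)$. Polynomials form a core, and on them Gaussian integration by parts gives $\langle\mathcal Lf,g\rangle=\mathbb E[\nabla f^\top B\,\nabla g]$. For $u,v\in\mathbb R^2$,

$$u^\top Bv-v^\top Bu=2\tau(u_1v_2-u_2v_1)\le\tau\,(u^\top Su+v^\top Sv).$$

Hence $\mathcal L$ is $\theta$-sectorial.

Take the reward $\rho_0(x)=x_1+\kappa x_2$, and let $\mathcal H$ be the $\sigma$-algebra generated by $(\rho_0(X_t))_{t\le0}$. With $\chi(\zeta)=\det(\zeta I+B)$,

$$(1,\kappa)(\zeta I+B)^{-1}=\frac{\big(\zeta+\eta^{-1}+\kappa\tau,\ \ \kappa\zeta+\kappa\eta-\tau\big)}{\chi(\zeta)}. \tag{12}$$

Let $w^\top$ be this row vector at $\zeta=1$. Then $U_0\doteq(I+\mathcal L)^{-1}\rho_0$ is the function $w^\top x$, and as $\eta\to0$,

$$D_0\doteq\langle\rho_0-U_0,U_0\rangle=w^\top Sw=\frac{1+(\kappa-\tau)^2+O(\eta)}{\eta\,\chi(1)^2}.$$

Let $\Gamma=\int_0^\infty e^{-t}\rho_0(X_t)\,dt$. Itô's formula gives $\Gamma=U_0(X_0)+\int_0^\infty e^{-t}w^\top\sqrt{2S}\,d\mathsf W_t$, and therefore

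$$\operatorname{mmse}(\Gamma\mid\mathcal H)=D_0+\operatorname{mmse}(U_0(X_0)\mid\mathcal H). \tag{13}$$

The left side depends only on the law of the scalar Gaussian process $\rho_0(X_t)$. By (12), the spectral density of this process is $2(\alpha^2\omega^2+\beta^2)/|\chi(i\omega)|^2$, where $\alpha,\beta>0$ and

$$\alpha^2=\kappa^2/\eta+\eta,\qquad\beta^2=\kappa^2/\eta+\eta\kappa^4 .$$

The roots of $\chi$ have negative real part. The process thus has the law of $\int_{-\infty}^tg(t-u)\,d\mathsf W'_u$, where $\mathsf W'$ is a scalar Brownian motion and $g$ has Laplace transform $\hat g(\zeta)=\sqrt2(\alpha\zeta+\beta)/\chi(\zeta)$.

In this representation, the increments after time zero contribute $\hat g(1)\int_0^\infty e^{-u}d\mathsf W'_u$ to $\Gamma$. They are independent of the earlier increments, which determine both $\mathcal H$ and the rest of $\Gamma$. Thus

$$\operatorname{mmse}(\Gamma\mid\mathcal H)\ge\frac{\hat g(1)^2}2\ge\frac{4\kappa^2}{\eta\,\chi(1)^2}.$$

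As $\eta\to0$, the ratio of this bound to $D_0$ tends to

$$\frac{4\kappa^2}{1+(\kappa-\tau)^2}=\frac{2\kappa}{\kappa-\tau}=C_\theta.$$

By (13), we may fix $\eta$ such that $\operatorname{mmse}(U_0(X_0)\mid\mathcal H)>(C-1)D_0$.

*Step 2: discrete jumps and finitely many rewards.* For $\delta>0$, let $K_\delta=(I+\delta\mathcal L)^{-1}$. This Markov kernel runs $X$ for an exponential time of mean $\delta$, and it has a positive density. Define

$$A_\delta=\delta^{-1}(I-K_\delta)+\delta(I-\Pi_0).$$

With $u=K_\delta f$ and $v=K_\delta g$, we have

$$\langle\delta^{-1}(I-K_\delta)f,g\rangle=\langle\mathcal Lu,v\rangle+\delta\langle\mathcal Lu,\mathcal Lv\rangle .$$

Hence $A_\delta$ is $\theta$-sectorial, and in particular $\|(I+A_\delta)^{-1}\|\le1$. The two-dimensional space of linear functions is invariant under $A_\delta$, and on it $A_\delta\to\mathcal L$ as $\delta\to0$.

Let $\rho$ be a finite-valued function of $\rho_0$ whose level sets have positive measure. Put $U_\infty=(I+A_\delta)^{-1}\rho$ and $D_\infty=\langle\rho-U_\infty,U_\infty\rangle$. As $\delta\to0$ and $\rho\to\rho_0$ in $L^2(\mu)$, we have $U_\infty\to U_0$ and $D_\infty\to D_0$. The square root of $\operatorname{mmse}(\cdot\mid\mathcal H)$ is 1-Lipschitz in $L^2$. We can therefore fix $\delta$ and $\rho$ such that $D_\infty>0$ and

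$$e_\infty\doteq\operatorname{mmse}(U_\infty(X_0)\mid\mathcal H)>(C-1)D_\infty .$$

Choose $p>0$ with $(1-p)e_\infty>(C-1)D_\infty$. Then choose an integer $m$ and an even integer $T$ with

$$(1+\delta^2)^{-m}+e^{-\delta T}\le p. \tag{14}$$

A stationary $K_\delta$-chain $(\xi_i)_{i\le0}$ is obtained by reading $X$ at time zero and at the negative points of an independent Poisson process of rate $1/\delta$. Consequently,

$$\operatorname{mmse}\big(U_\infty(\xi_0)\mid\rho(\xi_0),\dots,\rho(\xi_{-m})\big)\ge e_\infty. \tag{15}$$

*Step 3: finitely many states.* Take a refining sequence of finite partitions of $\mathbb R^2$ that generates the Borel sets, with $\rho$ constant on each cell. Discard cells of measure zero. For $j\ge1$, let $\Pi_j$ be conditional expectation given the $j$th partition, and define

$$K_j=\Pi_jK_\delta\Pi_j,\qquad A_j=\delta^{-1}(I-K_j)+\delta(I-\Pi_0).$$

On functions that are constant on cells, $K_j$ is a stochastic matrix that preserves $\mu$. On the same functions the forms of $A_j$ and $A_\delta$ agree, so the matrix $A_j$ is $\theta$-sectorial.

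As operators on $L^2(\mu)$, the $K_j$ are contractions that converge strongly to $K_\delta$, and $\|(I+A_j)^{-1}\|\le1$. The function $U_j=(I+A_j)^{-1}\rho$ is constant on cells, and

$$U_j-U_\infty=(I+A_j)^{-1}(A_\delta-A_j)U_\infty\to0 .$$

Hence also $D_j\doteq\langle\rho-U_j,U_j\rangle\to D_\infty$.

Let $e_j$ be the left side of (15) for the function $U_j$ and the stationary $K_j$-chain. For a word $u=(u_0,\dots,u_m)$ of reward values, let

$$\Phi_j(u,f)=\langle1,\ \mathbf 1_{u_m}K_j\mathbf 1_{u_{m-1}}\cdots K_j\mathbf 1_{u_0}f\rangle,$$

where $\mathbf 1_v$ denotes multiplication by $[\rho=v]$. Then

$$e_j=\|U_j\|^2-\sum_u\frac{\Phi_j(u,U_j)^2}{\Phi_j(u,1)}.$$

The sum is finite, each $\Phi_j$ converges, and the denominators have positive limits. Thus $e_j$ converges to the left side of (15). Fix $j$ with $D_j>0$ and $(1-p)e_j\ge(C-1)D_j$. Let $\mathcal S$ be the set of cells, and put

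$$\nu=\delta^{-1}+\delta,\qquad K=(\delta^{-1}K_j+\delta\Pi_0)/\nu,\qquad A=A_j=\nu(I-K).$$

*Step 4: the infinite history.* Each step of the chain $I-A/k$ is, independently, a $K_j$-move with probability $1/(\delta k)$, a restart from $\mu$ with probability $\delta/k$, or idle. Revealing the types of all steps can only decrease the left side of (7).

By (14), with probability at least $1-p$ the most recent restart occurred in $(-Tk,0]$ and was followed by at most $m$ moves. Condition on step types with this property. The states from that restart onward, with idle steps removed, form a stationary $K_j$-chain with at most $m+1$ terms, independent of all earlier states. The conditional mean squared error is therefore at least $e_j$. The left side of (7) is thus at least $(1-p)e_j\ge(C-1)D_j$.

Finally, rescale $\rho$ affinely into $[0,1]$. This multiplies both sides of (7) by the same positive number. ∎

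### Lemma 5.5 (Hidden correlations)

Let $\varphi(u)$ be the divergence of a sign with mean $u$ from a uniform sign. It satisfies $u^2/2\le\varphi(u)\le u^2$. All expectations and entropies below are under $\mathbb P$.

For even $t$, let $\mathcal G_t$ be generated by $J,b_2,\dots,b_{t-2}$. Under $\mathbb P_0$, the even signs are uniform and independent of $J$, so the chain rule gives

$$\mathrm{KL}(\mathbb P^Y\|\mathbb P_0^Y)=\mathrm{KL}(\mathbb P^J\|\mathbb P_0^J)+\sum_{t=2,4,\dots,N}\mathbb E\,\varphi\big(\mathbb E[b_t\mid\mathcal G_t]\big). \tag{16}$$

The odd signs form a Markov chain with $\mathbb Eb_1=a_1b_0$ and $\mathbb E[b_{t+2}\mid b_t]=a_{t+1}a_{t+2}b_t$. By data processing, the first term of (16) is at most $a^2+Na^4$.

Set $a_{N+1}=0$, and omit terms with index $N+1$ below. Given all other signs, an even sign $b_t$ has mean

$$\frac{a_tb_{t-1}+a_{t+1}b_{t+1}}{1+a_ta_{t+1}b_{t-1}b_{t+1}}=\frac{a_t(1-a_{t+1}^2)\,b_{t-1}+a_{t+1}(1-a_t^2)\,b_{t+1}}{1-a_t^2a_{t+1}^2}.$$

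This is linear in $b_{t-1}$ and $b_{t+1}$, with coefficients of absolute value at most $a$. Let $u_i=\mathbb E[b_i\mid J,b_1,\dots,b_{i-1}]$. For $i=t\pm1$, the conditioning in $u_i$ contains $\mathcal G_t$, so Jensen's inequality gives

$$\mathbb E\big(\mathbb E[b_t\mid\mathcal G_t]\big)^2\le2a^2\big(\mathbb Eu_{t-1}^2+\mathbb Eu_{t+1}^2\big).$$

The sum in (16) is therefore at most

$$4a^2\sum_{i=1}^N\mathbb Eu_i^2\le8a^2\sum_{i=1}^N\mathbb E\varphi(u_i).$$

Writing $\mathsf H$ for Shannon entropy and $b=(b_1,\dots,b_N)$,

$$\sum_{i=1}^N\mathbb E\varphi(u_i)=N\log2-\mathsf H(b\mid J)\le N\log2-\mathsf H(b)+\log\Lambda\le Na^2+\log\Lambda .$$

Adding the bounds on the two terms of (16) proves the lemma. ∎
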